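# On the Best Possible Gauge of a Matrix Product State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error caused by perturbing the sites of a matrix product state (MPS) depends on its gauge. Zhang and Solomonik showed that a canonical form of bond dimension $D$ can amplify errors about $\sqrt D$ times more than another gauge of the same state. We determine how large this loss can be in terms of the Schmidt spectrum, for open chains and to first order in the perturbation. Let $d$ be the physical dimension, and let $\gamma$ be the largest ratio between two nonzero Schmidt values of one bond. No representation, of any bond dimension, lowers the largest single-site amplification of the canonical form by more than the factor
$$\Phi(d,\gamma)=\min_{k=1,2,\dots}d^{(k-1)/2}\gamma^{1/(2k)}\le\exp\sqrt{\ln d\,\ln\gamma}.$$
For every $d\ge2$ and $\gamma\ge2$, we construct a state and a gauge that gain at least $\Phi/(2\sqrt2)$. When all $n$ sites are perturbed together, the upper bound holds with $n\gamma$ in place of $\gamma$ and an additional entropy factor.

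We also use the known exact solution of the paramagnetic transverse-field Ising chain. On long chains, every sufficiently accurate MPS for its ground state has amplification at least $N^\alpha$. Here $N$ counts the Schmidt values above the error tolerance, $\alpha>0$, and $\alpha\to1/2$ as the critical point is approached. In contrast, a product state evolved for time $t$ under nearest-neighbor couplings of strength $J$ has a gauge with single-site amplification at most $e^{2Jt}$.

## 1. Introduction

Matrix product states, also called tensor trains, underlie the density matrix renormalization group (DMRG) and many algorithms for one-dimensional quantum dynamics [16]. The site tensors are not determined by the state, since an invertible matrix and its inverse can be inserted on any bond. Algorithms usually fix this gauge freedom with a canonical form, in which all sites but a chosen center are isometries.

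Zhang and Solomonik [19] analyzed how the gauge affects sensitivity to sitewise perturbations. A canonical form does not amplify a relative error at its center, but it can amplify an error at another site by $\sqrt D$, where $D$ is the bond dimension. They recall the conjecture that canonical forms are better conditioned than general ones. They then prove that on $n$ sites a canonical form is at most $(1+(n-1)\sqrt D)/n$ times worse than any other gauge [19, Corollary 6.5]. Their extremal examples have Schmidt values that tend to zero. They also express attainable accuracy as a minimum over all gauges [19, Corollary 5.1], without evaluating it.

Related work includes the representation condition numbers of Bachmayr and Kazeev [3], the numerical minimization of sensitivity over gauges by Phan et al. [15], and the minimum-norm gauge of Acuaviva et al. [1]. To show that a gauge is close to the best one, we need a lower bound valid in every gauge. The bound used in [19] is that no site has amplification below one, and we know of no stronger one in the literature.

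In Section 3, we prove such a lower bound in terms of the Schmidt values. For an open chain of physical dimension $d$, it shows that no representation improves on the first-order single-site amplification of the canonical form by more than $\Phi(d,\gamma)\le\exp\sqrt{\ln d\ln\gamma}$. Here $\gamma$ is the largest ratio of nonzero Schmidt values on a bond. The comparison holds for both the maximum and the sum over sites. For fixed $d$ and $\gamma$ polynomial in $D$, the loss is therefore $D^{o(1)}$ rather than $\sqrt D$. For qubits with $\gamma\le10^8$, it is below $26$ at every bond dimension. For the maximum over sites, we show that $\Phi$ is optimal within a factor $2\sqrt2$ for all $d\ge2$ and $\gamma\ge2$.

In Section 4, we treat the exact first-order error under perturbation of all sites. The comparison persists with $n\gamma$ in place of $\gamma$ and an extra factor that is bounded when the entanglement entropy is bounded. We also give qubit states for which, at fixed $D$ and large $n$, every gauge asymptotically attains the bound $1+(n-1)\sqrt D$ of [19].

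In Section 5, we consider the two applications discussed in [19]. For accurate approximations of the paramagnetic Ising ground state on long chains, every gauge has amplification growing as a power of the number of significant Schmidt values. For nearest-neighbor evolution of a product state over a fixed time, a suitable gauge removes the dependence on bond dimension. Section 6 covers columnwise perturbation of projected entangled pair states (PEPS), and shows that on trees $\Phi$ must be replaced by a factor of order $\sqrt\gamma$.

The main proof combines Horn's inequality [7] with a trade-off over a window of sites. Each added site costs a power of $d$ but reduces the influence of the small Schmidt values. A trade-off of this kind was used for Schmidt ranks by Arad, Kitaev, Landau and Vazirani [2].

## 2. Matrix Product States

An MPS $\mathcal T=(A_1,\dots,A_n)$ consists of matrices, or slices, $A_j^x\in\mathbb C^{\chi_{j-1}\times\chi_j}$, with $\chi_0=\chi_n=1$. The physical index $x$ takes at most $d$ values, where $d\ge2$. The MPS represents
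$$\psi(x_1,\dots,x_n)=A_1^{x_1}\cdots A_n^{x_n}.$$
We assume $\|\psi\|=1$ unless stated otherwise.

Let $L_j$ be the matrix with rows $A_1^{x_1}\cdots A_j^{x_j}$, and let $R_j$ be the matrix with columns $A_{j+1}^{x_{j+1}}\cdots A_n^{x_n}$. Set $L_0=R_n=1$, and write
$$\ell_j=\|L_j\|_2,\qquad r_j=\|R_j\|_2,\qquad a_j=\|A_j\|_F.$$
The environment matrix $M_j$ maps a site tensor $X$ to $(L_{j-1}X^xR_j)_x$. Its norm is $\ell_{j-1}r_j$.

**Definition 2.1 (Error amplification).** The single-site and all-site amplifications of $\mathcal T$ are
$$\kappa_j(\mathcal T)=\frac{\ell_{j-1}a_jr_j}{\|\psi\|},\qquad \mathcal E(\mathcal T)=\frac1{\|\psi\|}\max_{\|\delta_j\|_F\le a_j}\Big\|\sum_{j=1}^nM_j\delta_j\Big\|.$$
We write $\kappa(\mathcal T)=(\kappa_1,\dots,\kappa_n)$.

These are the quantities studied in [19]. If the relative errors of the sites sum to $\epsilon$, the worst relative error in $\psi$ is $\epsilon\|\kappa\|_\infty+O(\epsilon^2)$. If each site has relative error at most $\epsilon$, it is $\epsilon\mathcal E+O(\epsilon^2)$. The bound minimized over gauges in [19, Corollary 5.1] is $\epsilon\|\kappa\|_1$ when all tolerances equal $\epsilon$. Since $M_jA_j=\psi$, we have $\kappa_j\ge1$.

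**Definition 2.2 (Schmidt data).** Let $s_{j,1}\ge s_{j,2}\ge\cdots$ be the singular values of $\Psi_j=L_jR_j$, and let $D_j$ be its rank. Set
$$\sigma_j=s_{j,1},\qquad S_j=-\sum_i s_{j,i}^2\ln s_{j,i}^2,\qquad \gamma(\psi)=\max_j\frac{\sigma_j}{s_{j,D_j}}.$$

These depend only on $\psi$. The matrices $\Psi_{j-1}$ and $\Psi_j$ consist of the same blocks $L_{j-1}A_j^xR_j$, arranged in a row and in a column respectively. Both norms lie between the largest block norm and $\sqrt d$ times that norm. Hence
$$\sigma_i\ge d^{-|i-j|/2}\sigma_j. \tag{2.1}$$

An MPS is *minimal* if $\chi_j=D_j$ for all $j$. Any two minimal MPS for a state differ by a gauge transformation.

**Definition 2.3 (Canonical form).** A canonical form $\mathcal C$ with center $c$ is a minimal MPS in which $L_j$ is an isometry for $j<c$ and $R_j^\dagger$ is an isometry for $j\ge c$.

For $j<c$, it has $\ell_{j-1}=1$, $a_j=\sqrt{D_j}$ and $r_j=\sigma_j$. The sites $j>c$ are symmetric, and $\kappa_c=1=\sigma_n\sqrt{D_n}$. Thus, for any center,
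$$\kappa(\mathcal C)\text{ is a permutation of }\big(\sigma_j\sqrt{D_j}\big)_{j=1}^n. \tag{2.2}$$

The standard reduction to minimal bond dimension does not harm stability.

**Lemma 2.4 (Reduction to a minimal MPS).** Every MPS can be replaced by a minimal MPS for the same state without increasing $\mathcal E$ or any $\kappa_j$. This also holds if the original bonds are Hilbert spaces and the slices are Hilbert–Schmidt operators.

*Proof.* Let $V_j$ be an isometry onto the finite-dimensional space $(\ker L_j)^\perp$, with $V_0=V_n=1$. Replace $A_j^x$ by $V_{j-1}^\dagger A_j^xV_j$, which does not increase $a_j$. We have $L_jV_jV_j^\dagger=L_j$. Since $A_j^x$ maps $\ker L_j$ into $\ker L_{j-1}$, we also have $V_{j-1}^\dagger A_j^xV_jV_j^\dagger=V_{j-1}^\dagger A_j^x$.

Induction from each end shows that the new partial products are $L_jV_j$ and $V_j^\dagger R_j$. The state is therefore unchanged. The new environment is $X\mapsto M_j(V_{j-1}XV_j^\dagger)$, so no amplification increases.

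Every $L_j$ is now injective. The mirror image of this step makes every $R_j$ surjective and keeps every $L_j$ injective. Then $\chi_j=\operatorname{rank}(L_jR_j)=D_j$. ∎

To avoid boundary cases, we extend the chain to all $j\in\mathbb Z$ by sites with the single $1\times1$ slice $1$. The added sites have $\kappa_j=1$, and (2.1) remains valid.

## 3. Worst-Case Lower Bounds for Arbitrary Gauges

We track geometric means of singular values along the chain. For a matrix $X$ and a real number $N>0$, define
$$g_N(X)=\exp\Big(\frac1N\int_0^N\ln s_{\lceil t\rceil}(X)\,dt\Big),$$
with $g_N(X)=0$ if $N>\operatorname{rank}X$.

**Lemma 3.1 (Geometric means of singular values).** The following hold.

1. $s_{\lceil N\rceil}(X)\le g_N(X)\le\min\{\|X\|_2,\ \|X\|_F/\sqrt N\}$.
2. $g_N(X\otimes I_d)=g_{N/d}(X)$.
3. $g_N(XY)\le g_N(X)g_N(Y)$.

*Proof.* The first statement follows from the ordering of the singular values and Jensen's inequality. The second holds because tensoring with $I_d$ repeats each singular value $d$ times. For integer $N$, the third is Horn's inequality [7],
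$$\prod_{i\le N}s_i(XY)\le\prod_{i\le N}s_i(X)s_i(Y).$$
It extends to real $N\le\operatorname{rank}(XY)$ because $N\ln g_N$ is linear between consecutive integers. For larger $N$, the left side is zero. ∎

**Lemma 3.2 (Window inequality).** Let $N,k\ge1$ be integers and let $W=\{j-k+1,\dots,j+k\}$. Every MPS satisfies
$$\ell_{j-k}\,r_{j+k}\prod_{i\in W}a_i\ \ge\ N^kd^{-k(k-1)/2}s_{j,N}, \tag{3.1}$$
$$\prod_{i\in W}\kappa_i\ \ge\ N^kd^{-k(k-1)/2}s_{j,N}\prod_{|i-j|<k}\sigma_i. \tag{3.2}$$
If each site in $W$ has only one nonzero slice, both hold with $d=1$.

*Proof.* Stack the slices of $A_i$ vertically. Up to zero rows, $L_i=(L_{i-1}\otimes I_d)A_i$. Lemma 3.1 gives, for every real $u>0$,
$$g_u(L_i)\le g_{u/d}(L_{i-1})\,a_i/\sqrt u .$$
Apply this with $u=N,N/d,\dots,N/d^{k-1}$ to obtain
$$g_N(L_j)\le\ell_{j-k}\,d^{k(k-1)/4}N^{-k/2}\prod_{i=j-k+1}^ja_i .$$
The same argument on the right gives
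$$g_N(R_j)\le r_{j+k}\,d^{k(k-1)/4}N^{-k/2}\prod_{i=j+1}^{j+k}a_i .$$
Since $s_{j,N}\le g_N(L_j)g_N(R_j)$, this proves (3.1). Inequality (3.2) follows from $\ell_ir_i\ge\sigma_i$ and the identity
$$\prod_{i\in W}\kappa_i=\ell_{j-k}\,r_{j+k}\prod_{i\in W}a_i\prod_{|i-j|<k}\ell_ir_i .\qquad∎$$

Recall that $\Phi(d,\gamma)=\min_{k\ge1}d^{(k-1)/2}\gamma^{1/(2k)}$, over integers $k$. It satisfies
$$d^{-1/2}\exp\sqrt{\ln d\ln\gamma}\ \le\ \Phi(d,\gamma)\ \le\ \exp\sqrt{\ln d\ln\gamma}.$$
The lower bound is the arithmetic-geometric mean (AM–GM) inequality. For the upper bound, take $k=\lfloor\sqrt{\ln\gamma/\ln d}\rfloor+1$. We now state the comparison with the canonical form and its converse.

**Theorem 3.3 (Comparison with the best gauge).** Let $\mathcal T$ be any MPS for $\psi$, and let $\mathcal C$ be a canonical form of $\psi$. For $1\le p\le\infty$,
$$\|\kappa(\mathcal C)\|_p\le\Phi(d,\gamma(\psi))\,\|\kappa(\mathcal T)\|_p .$$

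**Theorem 3.4 (Tightness).** For every integer $d\ge2$ and real $\gamma\ge2$, there is a state $\psi$ with $\gamma(\psi)=\gamma$, on $n\le4+4\sqrt{\log_d\gamma}$ sites of dimension $d$, that has a minimal MPS $\mathcal T$ with
$$\|\kappa(\mathcal C)\|_\infty\ge\frac{\Phi(d,\gamma)}{2\sqrt2}\,\|\kappa(\mathcal T)\|_\infty .$$

*Proof of Theorem 3.3.* By (2.1),
$$\prod_{|i-j|<k}\sigma_i\ge\sigma_j^{2k-1}d^{-k(k-1)/2}.$$
Take $N=D_j$ in (3.2) and use $s_{j,D_j}\ge\sigma_j/\gamma$. This gives
$$\big(\sigma_j\sqrt{D_j}\big)^{2k}\le d^{k(k-1)}\gamma\prod_{i\in W}\kappa_i . \tag{3.3}$$
Choose the $k$ that attains $\Phi$. By AM–GM,
$$\sigma_j\sqrt{D_j}\le\frac{\Phi(d,\gamma)}{2k}\sum_{l=-k+1}^k\kappa_{j+l}.$$
For fixed $l$, the vector $(\kappa_{j+l})_{j=1}^n$ arises from $\kappa(\mathcal T)$ by permuting the entries and lowering some of them to $1$. Its $p$-norm is thus at most $\|\kappa(\mathcal T)\|_p$. The triangle inequality and (2.2) finish the proof. ∎

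*Proof of Theorem 3.4.* We superpose two patterns of nested maximally entangled pairs, of the kind found in [17]. The state is left unnormalized.

Put $\eta=1/(\gamma-1)\le1$. Choose an integer $h\ge1$ with $d^{h(h-1)}\le1/\eta\le d^{h(h+1)}$, and define $K\in[1,d]$ by
$$\eta=K^{2h}d^{-h(h+1)}.$$
Let $m=2h$ and $n=4h$. The bound on $n$ follows from $(h-1)^2\le\log_d\gamma$. Write $\bar y$ for the reversal of a string $y$, and set
$$\phi=d^{-h/2}\sum_{y\in[d]^h}|y,\bar y\rangle,\qquad \psi=\phi\otimes\phi+\eta\sum_{z\in[d]^m}|z,\bar z\rangle .$$

*The canonical form.* Up to a permutation of columns, $\Psi_m=\phi\phi^T+\eta I$. This matrix has rank $d^{2h}$ and singular values $1+\eta,\eta,\dots,\eta$, with ratio $\gamma$. For $j<m$, the matrix $\Psi_j\Psi_j^\dagger$ is a partial trace of $\Psi_m\Psi_m^\dagger$. It therefore lies between $d^{m-j}\eta^2I$ and $d^{m-j}(1+\eta)^2I$. The bonds $j>m$ are symmetric. Hence $\gamma(\psi)=\gamma$, and
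$$\|\kappa(\mathcal C)\|_\infty\ge(1+\eta)d^h/\|\psi\|. \tag{3.4}$$

*A better representation.* We represent the two summands separately, marking their norms by one and two primes. Both representations are mirror symmetric, so we only consider $j\le m$.

For $\phi\otimes\phi$, use on the left half the canonical form of $\phi$ centered at site $m$. The Schmidt spectra of $\phi$ are flat, so
$$\ell'_{j-1}=1,\qquad a'_j=d^{\min(j,m-j)/2},\qquad r'_j=1/a'_j .$$

For the second summand, let bond $j$ carry the string $x_1\cdots x_j$. Let the stacked slices of site $j$ be $w_jI_{d^j}$, where
$$w_j=1\quad(j\le h),\qquad w_j=Kd^{h-j}\quad(h<j\le m).$$
Then $w_j\le1$ and $w_1\cdots w_m=\sqrt\eta$, so the two halves together produce the coefficient $\eta$. The norms are
$$\ell''_{j-1}\le1,\qquad a''_j=w_jd^{j/2},\qquad r''_j=\sqrt\eta\,w_{j+1}\cdots w_m\,d^{(m-j)/2}.$$

For $j\le h$, we have $a''_j=a'_j$ and
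$$r''_j/r'_j=\eta d^h=K^{2h}d^{-h^2}\le Kd^{-(h-1)^2}\le K.$$
For $h<j\le m$, we have $a''_j=Ka'_j$ and
$$r''_j/r'_j=\sqrt\eta\prod_{i=j+1}^m(dw_i)\le1,$$
because $dw_i\le1$ for $i\ge h+2$.

The direct sum of the two MPS represents $\psi$. For each of $\ell_{j-1}$, $a_j$ and $r_j$, its square is at most the sum of the two corresponding squares. In both ranges of $j$, therefore,
$$\ell_{j-1}a_jr_j\le\sqrt2\cdot\sqrt2\cdot\sqrt{1+K^2}\le2\sqrt2\,K .$$
Lemma 2.4 gives a minimal $\mathcal T$ with $\|\kappa(\mathcal T)\|_\infty\le2\sqrt2K/\|\psi\|$. The claim follows from (3.4), since
$$(1+\eta)d^h/K=(1+\eta)\,d^{(h-1)/2}\eta^{-1/(2h)}\ge d^{(h-1)/2}\gamma^{1/(2h)}\ge\Phi(d,\gamma).\qquad∎$$

The window inequality also restricts the spectrum of any state that has a stable gauge.

**Corollary 3.5 (Stability forces spectral decay).** Suppose that $\kappa_i\le K$ and $\sigma_i\ge\sigma>0$ whenever $|i-j|\le1+\log_dN$. If $N\ge K^2/\sigma^2$, then
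$$s_{j,N}\le\exp\Big(-\frac{\ln^2(N\sigma^2/K^2)}{2\ln d}\Big).$$

*Proof.* Put $x=\log_d(N\sigma^2/K^2)$, so that $0\le x\le\log_dN$, and take $k=\lfloor x\rfloor+1$. By (3.2),
$$\log_ds_{j,N}\le k(k-1)/2-kx\le-kx/2\le-x^2/2.\qquad∎$$

Decay of the form $\exp(-c\ln^2N)$ is the law that Okunishi, Hieida and Akutsu found for DMRG spectra [12]. Here it follows from conditioning, with no Hamiltonian involved.

## 4. Lower Bounds for All-Site Perturbation

The triangle inequality gives $\mathcal E\le\|\kappa\|_1$. Attaching independent random signs to the worst single-site perturbations gives $\mathcal E\ge\|\kappa\|_2$. These bounds can differ by $\sqrt n$, so we need to show that the errors of different sites add coherently in every gauge.

We test the error against $\psi$ itself. Define $\tau_j=a_j\|M_j^\dagger\psi\|_F$. Then $\tau_j\ge|\langle\psi,M_jA_j\rangle|=1$, with equality on the added sites. Choosing each $\delta_j$ parallel to $M_j^\dagger\psi$ gives the first of the two bounds
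$$\sum_{j=1}^n\tau_j\le\mathcal E,\qquad\frac1{\sqrt n}\sum_{j=1}^n\kappa_j\le\mathcal E. \tag{4.1}$$
The second follows from $\mathcal E\ge\|\kappa\|_2$.

**Lemma 4.1 (Coherent window inequality).** A minimal MPS satisfies
$$\kappa_{j-k+1}\,\kappa_{j+k}\prod_{i=j-k+2}^{j+k-1}\tau_i\ \ge\ N^kd^{-k(k-1)/2}s_{j,N}\prod_{|i-j|<k}e^{-S_i/2}. \tag{4.2}$$
As before, we may take $d=1$ if each site in the window has only one nonzero slice.

*Proof.* Take thin singular value decompositions $\Psi_i=U_i\rho_i^{1/2}V_i^\dagger$. By minimality, $L_i=U_iB_i$ and $R_i=B_i^{-1}\rho_i^{1/2}V_i^\dagger$ for an invertible $B_i$. Define
$$X_i=B_iB_i^\dagger,\qquad Y_i=\rho_i^{1/2}X_i^{-1}\rho_i^{1/2},$$
$$\bar\ell_i=\exp\big(\tfrac12\operatorname{tr}\rho_i\ln X_i\big),\qquad\bar r_i=\exp\big(\tfrac12\operatorname{tr}\rho_i\ln Y_i\big).$$
Since $\|X_i\|_2=\ell_i^2$ and $\|Y_i\|_2=r_i^2$, we have $\bar\ell_i\le\ell_i$ and $\bar r_i\le r_i$.

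The Hiai–Petz inequality [6] states that, for positive definite $\rho$ and $X$,
$$\operatorname{tr}\rho\ln(\rho^{1/2}X^{-1}\rho^{1/2})\ge\operatorname{tr}\rho(\ln\rho-\ln X).$$
It yields $\bar\ell_i\bar r_i\ge e^{-S_i/2}$.

Write $L_{i-1}A_i^xR_i=U_{i-1}\Theta^xV_i^\dagger$. Then $\sum_x\Theta^x\Theta^{x\dagger}=\rho_{i-1}$ and $\sum_x\Theta^{x\dagger}\Theta^x=\rho_i$. Moreover,
$$\|M_i^\dagger\psi\|_F^2=\sum_x\operatorname{tr}\big(\Theta^{x\dagger}X_{i-1}\Theta^xY_i\big).$$
This is the expectation, in the unit vector $\Theta$, of the positive definite operator $Z\mapsto X_{i-1}ZY_i$. The logarithm of that operator is $Z\mapsto(\ln X_{i-1})Z+Z\ln Y_i$. Jensen's inequality therefore gives $\tau_i\ge\bar\ell_{i-1}a_i\bar r_i$.

Use this bound at the interior sites of the window. At the first site use $\kappa_i\ge\ell_{i-1}a_i\bar r_i$, and at the last use $\kappa_i\ge\bar\ell_{i-1}a_ir_i$. The left side of (4.2) is then at least
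$$\ell_{j-k}\,r_{j+k}\prod_{i\in W}a_i\prod_{|i-j|<k}\bar\ell_i\bar r_i ,$$
and (3.1) completes the proof. ∎

**Theorem 4.2 (Comparison of all-site errors).** Let $\mathcal T$ be any MPS for $\psi$, let $\mathcal C$ be a canonical form, and put $\omega=\max_j\sigma_je^{S_j/2}$. Then
$$\mathcal E(\mathcal C)\le\sum_{j=1}^n\sigma_j\sqrt{D_j}\le\omega\,\Phi(d,n\gamma(\psi))\,\mathcal E(\mathcal T).$$

*Proof.* The first inequality is $\mathcal E\le\|\kappa\|_1$. For the second, Lemma 2.4 lets us assume that $\mathcal T$ is minimal. In (4.2), use $e^{-S_i/2}\ge\sigma_i/\omega$ and $\omega\ge1$. The steps that led to (3.3) now give
$$\Big(\frac{\sigma_j\sqrt{D_j}}{\omega}\Big)^{2k}\le d^{k(k-1)}\,n\gamma\cdot\frac{\kappa_{j-k+1}}{\sqrt n}\cdot\frac{\kappa_{j+k}}{\sqrt n}\prod_{i=j-k+2}^{j+k-1}\tau_i .$$
Take the $2k$-th root, apply AM–GM to the last $2k$ factors, and sum over $1\le j\le n$. As in Theorem 3.3, a shift of the index cannot increase a sum. By (4.1), each of the $2k$ resulting sums is at most $\mathcal E(\mathcal T)$. It remains to minimize over $k$. ∎

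The factor $\omega$ equals $1$ for flat Schmidt spectra and is at most $\max_je^{S_j/2}$ in general.

**Remark 4.3.** The exponent in Theorem 4.2 is optimal. For the states of Theorem 3.4, the bounds $\|\kappa\|_\infty\le\mathcal E\le n\|\kappa\|_\infty$ give
$$\frac{\mathcal E(\mathcal C)}{\mathcal E(\mathcal T)}\ge\frac{\Phi(d,\gamma)}{2\sqrt2\,n}=\exp\Big((1-o(1))\sqrt{\ln d\,\ln(n\gamma)}\Big)$$
as $\gamma\to\infty$ with $d$ fixed. These states lie within $d^{2h-h^2}$ of $\phi\otimes\phi$, whose spectra are flat with $\sigma_j\ge d^{-h/2}$. Reduced states at trace distance $t\to0$ in dimension at most $d^{2h}$ have entropies differing by $O(t\ln(d^{2h}/t))$ [4]. Hence $\omega\to1$.

**Example 4.4 (No gauge improves on $n\sqrt D$).** Fix $D\ge2$. Encode $a\in[D]$ in $q=\lceil\log_2D\rceil$ qubits, let $n=2q+2k$, and take
$$\psi=\sum_{a=1}^Ds_a\,|a\rangle\,|0\rangle^{\otimes2k}\,|a\rangle,\qquad(s_a)\propto(1,1/n,\dots,1/n).$$
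All Schmidt ranks are at most $D$, so $\mathcal E(\mathcal C)\le1+(n-1)\sqrt D$.

In a minimal MPS, the $2k$ middle sites have one nonzero slice each, since every $L_i$ is injective and every $R_i$ is surjective. The bonds between them have Schmidt values $(s_a)$, with entropy $S\to0$ as $n\to\infty$. Apply (4.2) with $d=1$ and $N=D$. Together with (4.1), AM–GM and $\kappa_i\le\mathcal E$, it gives
$$\mathcal E^2\Big(\frac{\mathcal E}{2k-2}\Big)^{2k-2}\ge D^k\,s_D\,e^{-kS}.$$
Since $s_D\sim1/n$, we obtain $\mathcal E\ge(1-o(1))\,n\sqrt D$. By Lemma 2.4, this holds for every MPS representing $\psi$.

## 5. Gauge Choice in Tensor Network Methods

### 5.1. Ground State Approximation

An optimization method may return any state close to its target. A lower bound for such a method must therefore cover all nearby states. We prove one for the Ising chain
$$H=-\sum_{i=1}^n\mathsf Z_i-\lambda\sum_{i=1}^{n-1}\mathsf X_i\mathsf X_{i+1},\qquad0<\lambda<1,$$
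where $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices. Let $\Omega_n$ be its ground state.

We take two facts from the exact solution as inputs. Both concern the limit $n\to\infty$ at a fixed distance from the middle of the chain.

**(I1) Schmidt values [13].** The limiting squared Schmidt values are proportional to $\exp(-\theta\sum_{i\ge0}(2i+1)\nu_i)$, with $\nu_i\in\{0,1\}$. Here $\theta=\pi\mathbf K(\sqrt{1-\lambda^2})/\mathbf K(\lambda)$, and $\mathbf K$ is the complete elliptic integral of the first kind. In particular, $\theta\to0$ as $\lambda\to1$.

**(I2) Correlations [10, 14].** The operators $b_i=\mathsf Z_1\cdots\mathsf Z_{i-1}\mathsf Y_i$ and $c_i=\mathsf Z_1\cdots\mathsf Z_{i-1}\mathsf X_i$ obey Wick's theorem, with $\langle b_ib_l\rangle=\langle c_ic_l\rangle=\delta_{il}$. The correlation $\langle\mathrm i\,b_ic_{i+l}\rangle$ tends to $G_l$, the coefficient of $z^l$ in $\sqrt{(1-\lambda z)/(1-\lambda/z)}$ on the unit circle.

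Let $N(\delta)$ be the number of limiting Schmidt values that are at least $\delta$. This is the bond dimension retained at cutoff $\delta$. The number of partitions of $E$ into distinct odd parts is $\exp((1+o(1))\pi\sqrt{E/6})$, so (I1) gives
$$\ln N(\delta)\sim\pi\sqrt{\frac{\ln(1/\delta)}{3\theta}}\qquad(\delta\to0). \tag{5.1}$$

**Theorem 5.1 (Amplification for the Ising ground state).** For every $\lambda\in(0,1)$ there is an $\alpha>0$, satisfying $\alpha\ge\frac12-\frac13\sqrt\theta$, with the following property. Let $\delta>0$ be sufficiently small, depending on $\lambda$, and let $n\ge n_0(\lambda,\delta)$. Then every MPS $\mathcal T$, of any bond dimension, that represents a unit vector $\psi$ with $\|\psi-\Omega_n\|\le\delta$ has
$$\|\kappa(\mathcal T)\|_\infty\ge N(\delta)^\alpha .$$

*Proof.* Put $K=\|\kappa(\mathcal T)\|_\infty$, and let $\sigma$ be half the largest limiting Schmidt value. The Schmidt values of $\psi$ and $\Omega_n$ differ by at most $\delta$. All bonds used below lie within a distance of the middle that depends only on $\lambda$ and $\delta$. For small $\delta$ and large $n$, they therefore have $\sigma_i(\psi)\ge\sigma$. We prove two bounds and take the larger exponent.

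*The exponent $\frac12-\frac13\sqrt\theta$.* Let $N=N(3\delta)$. At the middle bond, $s_{j,N}(\psi)\ge\delta$ for large $n$. Either $K>\sigma\sqrt N$, or Corollary 3.5 applies with $d=2$. In both cases,
$$\ln K\ge\tfrac12\ln N-\sqrt{\tfrac12\ln2\,\ln(1/\delta)}+\ln\sigma .$$
By (5.1), the right side equals
$$\Big(\frac12-\frac{\sqrt{(3/2)\ln2}}{\pi}\sqrt\theta-o(1)\Big)\ln N(\delta).$$
The coefficient of $\sqrt\theta$ is less than $0.325<1/3$ in absolute value.

*A positive exponent for every $\lambda$.* We use the continuum of decay rates in the correlations, a feature discussed for MPS transfer matrices in [18]. In the contour integral for $G_l$, substitute $w=1/z$ and contract the contour onto $[0,\lambda]$. For $l\ge1$ this gives
$$-G_l=\int_0^\lambda w^{l-1}f(w)\,dw,\qquad f(w)=\frac1\pi\sqrt{\frac{\lambda/w-1}{1-\lambda w}} .$$

Consider the Hankel matrix $\mathsf H=(-G_{m+1+u+v})_{0\le u,v<m}$. Its quadratic form on the coefficient vector of a polynomial $P$ is $\int_0^\lambda w^m|P(w)|^2f(w)\,dw$. On $[\lambda/4,\lambda/2]$, the function $f$ is bounded below. The orthonormal Legendre polynomials of this interval of degree below $m$ have coefficient vectors of norm $e^{O(m)}$. Expanding $P$ in them gives
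$$\mathsf H\succeq e^{-Cm}I \tag{5.2}$$
for some $C=C(\lambda)>0$.

Fix an integer $B\ge e^{2C+2}$. Let $q$ be the largest even integer for which $m=Bq$ satisfies
$$6\cdot2^me^{Cmq}\,\delta\le1 .$$
For small $\delta$, we have $q\ge c\sqrt{\ln(1/\delta)}$ with $c=c(\lambda)>0$. Put $p=\lfloor n/2\rfloor$, and now let $N=\binom mq$, so that $B^q\le N\le2^m$.

For subsets $U,V\subset\{0,\dots,m-1\}$ of size $q$, define
$$P_U=\prod_{u\in U}b_{p-u},\qquad Q_V=\prod_{v\in V}c_{p+m+1+v},\qquad\Gamma_{UV}=\langle\psi|P_UQ_V|\psi\rangle,$$
with the products ordered by increasing $u$ and $v$. The unitary $P_U$ acts on sites up to $p$. Since $q$ is even, the unitary $Q_V$ acts only on sites beyond $p+m$.

By (I2), the same expectations in $\Omega_n$ converge, up to a common phase, to the minors $\det\mathsf H_{U,V}$. The matrix of minors is $\bigwedge^q\mathsf H$, whose eigenvalues are at least $e^{-Cmq}$ by (5.2). For large $n$, each entry of $\Gamma$ is within $3\delta$ of this limit. Hence
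$$s_N(\Gamma)\ge e^{-Cmq}-3\delta N\ge\tfrac12e^{-Cmq}. \tag{5.3}$$

On the other hand, the MPS gives a factorization
$$\Gamma=\mathsf L\,E_{p+1}\cdots E_{p+m}\,\mathsf R,\qquad E_i=\sum_x\overline{A_i^x}\otimes A_i^x ,$$
in which $\|E_i\|_F\le a_i^2$. The $N$ rows of $\mathsf L$ are the vectorized matrices $L_p^\dagger P_UL_p$. Each has norm at most $\|L_p\|_F^2\le(\ell_{p-1}a_p)^2$. Likewise, the $N$ columns of $\mathsf R$ have norm at most $(a_{p+m+1}r_{p+m+1})^2$. Lemma 3.1 and $\ell_ir_i\ge\sigma$ give
$$s_N(\Gamma)\le N^{-m/2}\big(\ell_{p-1}\,a_p\cdots a_{p+m+1}\,r_{p+m+1}\big)^2\le N^{-m/2}(K/\sigma)^{2m+4}.$$

Since $N^{m/2}\ge e^{(C+1)mq}$, comparison with (5.3) yields $(K/\sigma)^{2m+4}\ge\frac12e^{mq}$. Thus $K\ge\frac\sigma2e^{q/4}$. By (5.1), this exceeds a fixed positive power of $N(\delta)$ for small $\delta$. ∎

A canonical form of bond dimension $N$ has single-site amplification at most $\sqrt N$. Close to the critical point, the exponent in Theorem 5.1 nearly matches this.

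### 5.2. Time Evolution

Now consider a nearest-neighbor Hamiltonian
$$H=\sum_{j=1}^nF_j+\sum_{j=1}^{n-1}\sum_\mu J_{j\mu}\,P_{j\mu}\otimes Q_{j\mu}.$$
The $F_j$ are arbitrary Hermitian single-site terms. The operators $P_{j\mu}$ and $Q_{j\mu}$ are Hermitian contractions on sites $j$ and $j+1$. The coefficients satisfy $J_{j\mu}\ge0$ and $\sum_\mu J_{j\mu}\le J$.

**Theorem 5.2 (A stable gauge for time evolution).** Let $t\ge0$ and let $\phi_1,\dots,\phi_n$ be unit vectors.

1. The state $e^{-\mathrm itH}(\phi_1\otimes\cdots\otimes\phi_n)$ has an exact minimal MPS with $\|\kappa\|_\infty\le e^{2Jt}$.
2. The operator $e^{-tH}$, viewed as a vector with physical dimension $d^2$, has an exact minimal MPS with $\|\kappa\|_\infty\le e^{4Jt}$.

*Proof.* For $1\le j<n$, let $\Xi_j$ be the set of finite lists of events $((t_1,\mu_1),\dots,(t_q,\mu_q))$ with $0<t_1<\dots<t_q<t$. Give it the measure $\prod_lJ_{j\mu_l}\,dt_l$, with mass one on the empty list. Its total mass is at most $e^{Jt}$. Let $\Xi_0$ and $\Xi_n$ contain only the empty list.

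For $\xi\in\Xi_{j-1}$ and $\xi'\in\Xi_j$, define a vector $A_j(\xi,\xi')$ as follows. Evolve $\phi_j$ under $F_j$ for time $t$, inserting $Q_{j-1,\mu}$ at each event of $\xi$ and $-\mathrm iP_{j\mu}$ at each event of $\xi'$. The Dyson series in the couplings converges absolutely and gives
$$\psi=\int\bigotimes_{j=1}^nA_j(\xi_{j-1},\xi_j)\,d\xi_1\cdots d\xi_{n-1}.$$
This is an MPS with bond spaces $L^2(\Xi_j)$. Since $\|A_j(\xi,\xi')\|\le1$, we have $a_j\le e^{Jt}$.

Integrating over $\xi_1,\dots,\xi_{j-1}$ sums the Dyson series of the first $j$ sites. The column of $L_j$ indexed by $\xi_j$ is thus a unit vector evolved unitarily, with contractions inserted at the events of $\xi_j$. It has norm at most one, so $\ell_j\le\|L_j\|_F\le e^{Jt/2}$. The same holds for $R_j$. Hence $\kappa_j\le e^{2Jt}$, and Lemma 2.4 proves the first statement.

For the second, start from the identity operator on each site, evolve in imaginary time, and insert $-P_{j\mu}$ in place of $-\mathrm iP_{j\mu}$. Let $G$ be Hermitian, let the $O_l$ be contractions, and let $u_l\ge0$ sum to $t$. Hölder's inequality for Schatten norms, with exponents $2t/u_l$, gives
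$$\|e^{-u_0G}O_1e^{-u_1G}\cdots O_qe^{-u_qG}\|_F\le\|e^{-tG}\|_F .$$
Apply this to the sites left of $j$, to site $j$, and to the sites right of $j$. We obtain $\ell_{j-1}a_jr_j\le e^{2Jt}\|e^{-tH'}\|_F$, where $H'$ omits the couplings on the two bonds at site $j$. Since $\|H-H'\|_2\le2J$, Weyl's inequality gives $\|e^{-tH'}\|_F\le e^{2Jt}\|e^{-tH}\|_F$. Lemma 2.4 again finishes the proof. ∎

**Remark 5.3.** Reading a series expansion as a tensor network is a known device [5]. The proof also recovers the bound $\sum_is_{j,i}\le\|L_j\|_F\|R_j\|_F\le e^{Jt}$ for real time, due to Kim et al. [8]. This implies $\sigma_j\ge e^{-Jt}$, so the canonical form of the same state has amplification at least $e^{-Jt}\max_j\sqrt{D_j}$.

Corollary 3.5 then gives Schmidt decay of the form $\exp(-c\ln^2N)$. Compression bounds of this type are studied in [9, 11], and we do not claim them as new. Our contribution here is the bound on conditioning.

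## 6. Bounds for PEPS and Tree Tensor Networks

Contracting each column of an open $m\times n$ PEPS gives an MPS of physical dimension $d^m$. If each column is perturbed as a whole, Theorems 3.3 and 4.2 apply to this MPS with $d^m$ in place of $d$.

In particular, take $m$ copies of Example 4.4 as the rows of a PEPS of bond dimension $D$. The middle columns have one nonzero slice each. The Schmidt values between them are the $D^m$ entries of $s^{\otimes m}$, with entropy $mS\to0$ and smallest value asymptotic to $n^{-m}$. The argument of Example 4.4 shows that, for fixed $m$ and $D$, every PEPS for this state has all-column amplification at least $(1-o(1))\,nD^{m/2}$. Thus neither a change of gauge nor larger bonds can remove the factor $nD^{m/2}$ in [19, Corollary 6.7].

On a tree, we define $\kappa$ and $\gamma$ as before, using all sites and all bonds. In a minimal canonical form, a noncentral site has amplification $\sigma_e\sqrt{D_e}$, where $e$ is its bond toward the center. Branching changes the answer.

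**Proposition 6.1 (Comparison on trees).** Every tree tensor network $\mathcal T$ satisfies $\|\kappa(\mathcal C)\|_\infty\le\sqrt\gamma\,\|\kappa(\mathcal T)\|_\infty$. For arbitrarily large $\gamma$, there are networks on trees of maximum degree three with qubit leaves for which the ratio is $\sqrt{\gamma/2}$.

*Proof.* Cut a bond $e=(u,v)$ and write $\Psi_e=LR$. The environment norm of $u$ is the product of the norms of its branches, so $\kappa_u\ge\|L\|_F\|R\|_2$. Similarly, $\kappa_v\ge\|L\|_2\|R\|_F$. Therefore
$$\kappa_u\kappa_v\ge\sigma_e\sum_is_{e,i}\ge\sigma_e^2D_e/\gamma,$$
which proves the upper bound.

For the example, join two sites $u$ and $v$, and attach to each of them two binary subtrees with $m$ qubits apiece. Every tensor in these subtrees is a reshaped identity. Let $D=4^m$, and let $\phi\in\mathbb R^D$ be the standard maximally entangled unit vector of two subtrees. Place $(\phi\phi^T+I/D)^{1/2}$ at both $u$ and $v$, leaving $\psi$ unnormalized.

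Each of the four subtrees is maximally mixed. All bonds other than $(u,v)$ thus have flat spectra, and all sites other than $u$ and $v$ have amplification one. We find $\gamma=D+1$ and
$$\kappa_u=\kappa_v=\frac{\sqrt{2(1+1/D)}}{\|\psi\|},\qquad\|\kappa(\mathcal C)\|_\infty=\frac{(1+1/D)\sqrt D}{\|\psi\|}.$$
The ratio is $\sqrt{\gamma/2}$. ∎

## 7. Conclusion

For open chains and first-order errors, the largest possible gain over the canonical form in maximal single-site amplification is $\Phi(d,\gamma)$, up to a factor $2\sqrt2$. At fixed physical dimension, a gain polynomial in $D$ requires Schmidt values as small as $\exp(-\Omega(\ln^2D))$. States produced by finite-time nearest-neighbor evolution from a product state have gauges whose amplification does not depend on $D$. Accurate approximations of the paramagnetic Ising ground state on long chains do not.

We have not determined whether the factor $\omega$ in Theorem 4.2 is necessary, nor the exact exponent in Theorem 5.1 at fixed $\lambda$. Our lower bounds rely on single bonds separating the network, so they do not cover periodic MPS or sitewise perturbation of PEPS.
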